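# Critical Points under Smooth Copula Constraints: Randomized Oracle Complexity $\varepsilon^{-1+\Theta(1/m)}$ in Fixed Dimension $m$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of an unknown copula are needed to compute an $\varepsilon$-critical point of a joint chance-constrained problem. The number $m$ of random variables is fixed, and the copula has a Lipschitz gradient on a box containing the image of the inner mapping. The oracle is exact, all other data are known, and computations between calls are free. For $m>40$ and a Lipschitz constant that is large enough in terms of $m$, we prove that every randomized method needs $\Omega(\varepsilon^{-1+40/m})$ calls. This holds even for a linear objective and an affine inner mapping over a polytope. Conversely, on compact feasible problems, $O(\varepsilon^{-1+1/(100m)})$ calls suffice with randomization, and $O(\varepsilon^{-1}\log^{2m}(1/\varepsilon))$ calls suffice without it. The optimal randomized exponent is therefore $1-\Theta(1/m)$, whereas the usual analysis of proximal methods gives the exponent $2$.

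**Keywords:** Chance constraints, Copulas, Composite optimization, Oracle complexity, Lower bounds

## 1 Introduction

In joint chance-constrained programming, evaluating the probability is often the dominant cost. The marginal distributions are usually explicit, so what is expensive is the dependence between them. It is then reasonable to solve harder subproblems if doing so saves evaluations. This paper determines how much can be saved.

We consider the problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x):=p-C(G(x))\le 0. \tag{P}$$

The set $X\subset\mathbb R^n$, the objective $f$, the level $p\in(0,1)$ and the inner mapping $G:\mathbb R^n\to\mathbb R^m$ are known. The outer function $C$ is a copula, that is, the distribution function of a random vector with uniform marginals on $[0,1]$. It is available only through an oracle.

Van Ackooij, Chu, de Oliveira and Pérez-Aros [1] treat (P) by a proximal method that linearizes the outer function and keeps $G$ in the master problem. They prove that cluster points are critical, and their experiments show savings in oracle calls. They state no rate, but their descent estimate bounds the number of serious steps by $O(\varepsilon^{-2})$ for a stopping tolerance $\varepsilon$.

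For general smooth functions, the order $\varepsilon^{-2}$ is optimal in high dimension [2]. Recent preprints establish the optimality of gradient descent already in fixed dimension [6, 7]. On a cube of fixed dimension there are faster methods [3–5], but the best of their exponents tends to $2$ as the dimension grows.

Lower bounds for general smooth functions do not carry over to (P), because a copula must give nonnegative mass to every box. A bump of radius $r$ and height $r^2$ in $k$ variables has a mixed derivative of order $r^{2-k}$. This must be offset by a positive density, and that density must not reveal where the bump is. The restriction is severe: Castiglioni, Lunghi and Marchesi [9] show that, in learning a distribution function from threshold queries, the dimension does not affect the polynomial order in the accuracy. To our knowledge, the consequences for computing critical points have not been determined.

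Our contributions, under Assumption 1 and in the oracle model of Section 2, are the following.

- **A lower bound.** For $m>40$ and a large enough Lipschitz constant, every randomized method needs $\Omega(\varepsilon^{-1+40/m})$ calls on linear programs with one joint chance constraint (Theorem 10). This is the main result.
- **Upper bounds of the same form.** A deterministic method needs only $O(\varepsilon^{-1}\log^{2m}(1/\varepsilon))$ calls, and a randomized one only $O(\varepsilon^{-1+1/(100m)})$ (Theorem 4). Both solve their subproblems globally.

Thus the exponent $2$ can be halved, and no exponent below $1$ is valid for all $m$.

Several ingredients come from earlier work. The upper bounds use the warm start of Vavasis [3] and the sample-then-descend idea of Aldous [10], which we apply recursively. The lower bound reveals information along a chain, as in [2]. Recursively nested random paths appear in [6, 8], and a count of skipped stages appears in [6]. The new step is a chain made of terms in at most four variables, whose mixed derivatives are dominated by fixed measures with smooth distribution functions. These measures come from the classical linear construction of pairwise independent variables [11].

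Section 2 sets up the model. Section 3 proves the upper bounds, and Section 4 the lower bound. Section 5 concludes.

**Notation and Terminology.** We write $[a]_+=\max\{a,0\}$, and $\|\cdot\|$ for the Euclidean norm. The Clarke subdifferential is $\partial^{\mathrm C}$ and the limiting normal cone is $N_X$; see [12]. For an index set $S$, we put $\partial_S=\prod_{a\in S}\partial_a$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $m$ and on the constant $K$ below, but on nothing else. The symbol $\widetilde O$ also hides logarithmic factors.

## 2 Assumptions, Approximate Criticality, and the Oracle

**Assumption 1** *The integer $m\ge2$ and the constant $K\ge1$ are fixed, and:*

*A.1 $X$ is compact and (P) is feasible, with optimal value $f^*$;*

*A.2 $f$ is locally Lipschitz;*

*A.3 $G=(g_1,\dots,g_m)$ is $K$-Lipschitz, and $G(X)$ lies in the interior of a closed box $Z\subset[0,1]^m$;*

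*A.4 $C$ is a copula whose restriction to $Z$ has a $K$-Lipschitz gradient.*

Set $\mathcal G(x):=-\sum_j\partial_jC(G(x))\,\partial^{\mathrm C}g_j(x)$.

**Definition 1** (Approximate criticality) A point $x\in X$ is *$\varepsilon$-critical* if, for some $\lambda\in[0,1]$,

$$\operatorname{dist}\big(0,\ \lambda\partial^{\mathrm C}f(x)+(1-\lambda)\mathcal G(x)+N_X(x)\big)\le\varepsilon,\qquad \lambda c(x)\le\varepsilon,\qquad(1-\lambda)c(x)\ge-\varepsilon .$$

For $\varepsilon=0$ this is [1, Def. 1].

A method knows $X,f,G,p,Z,K$ and $\varepsilon$. A *call* at any $z\in[0,1]^m$ returns $C(z)$ and, if it exists, $\nabla C(z)$. Only calls are counted.

The following lemma is where the upper bounds use the copula structure. Its global version is in the spirit of [9]. We also need the dependence on the size of the box.

**Lemma 1** *Let $Q\subset Z$ be a box with sides at most $R$, and let $0<\Delta<1/2$. With $O\big((1+R^2/\Delta)\log^{2m}(1/\Delta)\big)$ calls, one can construct $\widetilde C$ such that $|\widetilde C-C|\le\Delta$ on $Q$.*

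*Proof* It suffices to reach an error $O(\Delta)$. Write $Q=\prod_a[l_a,l'_a]$ and let $U$ have distribution function $C$. For $z\in Q$, split the event $\{U\le z\}$ according to the set $S=\{a:U_a>l_a\}$.

The term with $S=\emptyset$ is the constant $C(l)$. A term with $|S|=1$ is a univariate function with $K$-Lipschitz derivative. Linear interpolation approximates it with $O(1+R/\sqrt\Delta)$ calls.

For $|S|\ge2$, the term is the measure of $\prod_{a\in S}(l_a,z_a]$ under

$$A\longmapsto\mathbb P(U_S\in A,\ U_a\le l_a\text{ for }a\notin S),\qquad A\subset\textstyle\prod_{a\in S}(l_a,l'_a].$$

For distinct $a,a'\in S$, the total mass is at most $\mathbb P(U\le l',\,U_a>l_a,\,U_{a'}>l_{a'})$. This is a mixed second difference of $C$ on a face of $Q$, so it is at most $KR^2$. The mass of any box is obtained from at most $2^m$ calls.

Subdivide each side dyadically to depth $J=\lceil\log_2(1/\Delta)\rceil$. Call a product of dyadic intervals *heavy* if its mass exceeds $\Delta/J^m$. There are at most $(J+1)^m$ shapes, and each has at most $KR^2J^m/\Delta$ heavy boxes. A dyadic box containing a heavy one is heavy. Hence all heavy boxes are found by starting from the whole box and examining the halves of every heavy box met.

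Rounding $z$ down to the grid changes the term by at most $m\Delta$, since the marginals are uniform. The rounded box is a disjoint union of at most $J^m$ dyadic boxes. Keeping only the heavy ones loses at most $\Delta$. □

## 3 A Proximal Method with Recursive Sampling

Fix a small tolerance $\theta>0$ and a weight $\kappa\in(0,1]$ such that $\delta:=\theta/\kappa^2<1/2$. Write $d(x,y):=\|G(x)-G(y)\|$.

Cover $[0,1]^m$ by at most $(2/\theta^2)^m$ closed cubes of side $\theta^2$. For each cube meeting $G(X)$, choose a minimizer of $f$ among the points of $X$ that $G$ maps into it. Let $\mathcal N$ be the resulting finite set, which requires no call. Copulas are $1$-Lipschitz for the $\ell_1$ norm, so every $x\in X$ has a *representative* $x'\in\mathcal N$ with

$$f(x')\le f(x),\qquad c(x')\le c(x)+m\theta^2,\qquad d(x,x')\le m\theta^2. \tag{1}$$

For the warm start, apply Lemma 1 on $Z$ with accuracy $\delta$. Let $x^0$ minimize $f$ over $\{x\in\mathcal N:p-\widetilde C(G(x))\le3\delta\}$. This set contains the representative of every $x$ with $c(x)\le\delta$, so it is nonempty. Define

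$$\tau:=f(x^0)-\delta,\qquad P(x):=[c(x)]_++\kappa[f(x)-\tau]_+ .$$

Then

$$P(x^0)\le5\delta,\qquad\text{and}\qquad f(x)>\tau\ \text{ whenever }x\in X,\ c(x)\le\delta. \tag{2}$$

As in [1], we linearize only the outer function:

$$M_x(y):=c(x)-\langle\nabla C(G(x)),G(y)-G(x)\rangle .$$

With $\mu:=K^3+2K+2$, a *proximal step* from $x$ uses one call and returns

$$x^+\in\operatorname*{argmin}_{y\in X}\ [M_x(y)]_++\kappa[f(y)-\tau]_++\frac\mu2\|y-x\|^2. \tag{MP}$$

The step is *short* if $\|x^+-x\|<\theta$.

**Lemma 2** *Suppose that $P(x)\le5\delta$. Then $P(x^+)\le P(x)$. If the step is short, $x^+$ is $O(\theta/\kappa)$-critical. Otherwise, $P(x^+)+\theta d(x,x^+)\le P(x)-\theta^2$.*

*Proof* We have $|M_x(y)-c(y)|\le K^3\|y-x\|^2/2$ on $X$. Comparing $x^+$ with $x$ in (MP) gives $P(x^+)\le P(x)-(K+1)\|x^+-x\|^2$. This proves the first and last assertions.

Suppose the step is short. The optimality condition for (MP) reads

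$$0\in\alpha\,\partial^{\mathrm C}f(x^+)+\beta\,\partial^{\mathrm C}M_x(x^+)+\mu(x^+-x)+N_X(x^+),$$

with $\alpha\in[0,\kappa]$ and $\beta\in[0,1]$. Here $\alpha=\kappa$ if $f(x^+)>\tau$. Also $\beta=1$ if $M_x(x^+)>0$, and $\beta=0$ if $M_x(x^+)<0$.

If $M_x(x^+)\le0$, then $c(x^+)\le K^3\theta^2/2\le\delta$, so $\alpha=\kappa$ by (2). In all cases, therefore, $\alpha+\beta\ge\kappa$. Put $\lambda=\alpha/(\alpha+\beta)$. Every element of $\partial^{\mathrm C}M_x(x^+)$ is within $O(\theta)$ of $\mathcal G(x^+)$, so the distance in Definition 1 is $O(\theta/\kappa)$.

If $M_x(x^+)>0$, then $\lambda\le\kappa$ and $\lambda c(x^+)\le5\kappa\delta=5\theta/\kappa$. Otherwise $\lambda c(x^+)\le K^3\theta^2/2$. Finally, $\lambda<1$ implies $M_x(x^+)\ge0$, and hence $c(x^+)\ge-K^3\theta^2/2$. □

The randomized method uses the parameters

$$\eta=\frac1{100m},\quad\kappa=\theta^\eta,\quad b=\kappa^{-4},\quad R_k=b^{-2k},\quad\Delta_k=b\theta R_k,\quad n_k=\Big\lceil\frac{R_k}{b\theta}\Big\rceil .$$

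Since $4\eta(10m+3)\le1/2$, for $0\le k\le5m+1$ we have

$$n_k\ge\theta^{-1/2},\qquad R_k\ge\theta^{1/2},\qquad\Delta_k\ge\theta^{3/2},\qquad\theta^2n_k\ge\Delta_{k+1}. \tag{3}$$

---

**Algorithm 1** Proximal method with recursive sampling

Start from $x=x^0$ and repeat $x\leftarrow\mathrm{Search}(x,0)$. At the first short proximal step, stop the whole run and output its endpoint.

$\mathrm{Search}(x,k)$:

1. If $k>5m+1$, abort the run.
2. Apply Lemma 1 on $Z\cap(G(x)+[-2R_k,2R_k]^m)$ with accuracy $\Delta_k$. Let $\widetilde P$ be the resulting approximation of $P$, and set
$$\mathcal A=\{y\in\mathcal N:\ d(x,y)\le2R_k,\ \widetilde P(y)\le P(x)+2\Delta_k\}.$$
3. Draw $n_k$ independent uniform points of $\mathcal A$. Among these points and $x$, let $y^*$ minimize $P_x(y):=P(y)+\theta d(x,y)$.
4. Take $6n_k$ proximal steps from $y^*$, and let $y$ be the point reached.
5. While $P(y)>P(x)-\theta R_k$, set $y\leftarrow\mathrm{Search}(y,k+1)$.
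6. Return $y$.

---

### 3.1 Complexity Analysis

**Proposition 3** *Algorithm 1 makes $\widetilde O(\kappa^2/\theta)$ calls. Its probability of aborting tends to zero with $\theta$, uniformly over the instances.*

*Proof* By (1) and (3), $\mathcal A$ contains the representative of $x$, so it is nonempty.

Write $y\preceq x$ when $P_x(y)\le P(x)$. This relation is transitive, and $y\preceq y'$ implies $P_x(y)\le P_x(y')$ for every $x$. Every move of the algorithm is downward for $\preceq$. In particular, $P$ is nonincreasing and stays in $[0,5\delta]$.

A completed search of depth $k$ lowers $P$ by at least $\theta R_k$. There are therefore at most $6\delta/(\theta R_k)$ searches of that depth. Each makes $\widetilde O(n_k)$ calls in lines 2–4. Including the warm start, the total is

$$\widetilde O\Big(\frac1\delta+\frac{\delta}{b\theta^2}\Big)=\widetilde O\Big(\frac{\kappa^2}{\theta}\Big).$$

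Call a search *good* if at most $\theta^{2/5}|\mathcal A|$ points of $\mathcal A$ satisfy $P_x(\cdot)<P_x(y^*)$. If a search is not good, its sample misses the best $\lceil\theta^{2/5}|\mathcal A|\rceil$ points. By (3), this has conditional probability at most $\exp(-\theta^{-1/10})$. The number of searches is polynomial in $1/\theta$, so all are good with probability tending to one.

Suppose a good search $(x,k)$ launches $(y,k+1)$, with set $\mathcal A'$. From $y\preceq x$ and the test in line 5 we get $d(x,y)<R_k$. Lemma 2 and (3) give $P_x(y)\le P_x(y^*)-6\Delta_{k+1}$. Hence every $y'\in\mathcal A'$ satisfies $d(x,y')\le2R_k$ and

$$P_x(y')\le P_x(y)+3\Delta_{k+1}+2\theta R_{k+1}<P_x(y^*)\le P(x).$$

It follows that $y'\in\mathcal A$ and that $|\mathcal A'|\le\theta^{2/5}|\mathcal A|$.

If all searches are good, a search of depth $5m+1$ would thus have $1\le|\mathcal A|\le2^m\theta^{2/5}$. This is impossible for small $\theta$. □

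**Theorem 4** (Upper bounds) *Suppose that Assumption 1 holds and that $\varepsilon$ is small enough in terms of $m$ and $K$.*

*i) A deterministic method finds an $\varepsilon$-critical point $x$ with $O(\varepsilon^{-1}\log^{2m}(1/\varepsilon))$ calls. This point also satisfies $c(x)\le\varepsilon$ and $f(x)\le f^*+\varepsilon$.*

*ii) A randomized method finds an $\varepsilon$-critical point, with probability at least $2/3$, using $O(\varepsilon^{-1+1/(100m)})$ calls.*

*Proof* For i), take $\kappa=1$ and let $\theta$ be a small multiple of $\varepsilon$. Perform only proximal steps from $x^0$. By Lemma 2, one of the first $5/\theta+1$ steps is short. Its endpoint is $O(\theta)$-critical and has $P\le5\theta$, while $\tau<f^*$ by (2).

For ii), run Algorithm 1 with $\theta^{1-\eta}$ a small multiple of $\varepsilon$. Lemma 2 gives criticality. The number of calls is

$$\widetilde O(\theta^{-1+2\eta})=\widetilde O(\varepsilon^{-1+\eta/(1-\eta)})=O(\varepsilon^{-1+\eta}).\qquad\square$$

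## 4 Hard Linear Chance-Constrained Programs

This section does not use the notation of Section 3. Fix an integer $L\ge1$ with $m\ge8L+3$. Implicit constants now depend only on $m$. Let $q$ be a large multiple of $10$, and set

$$\ell_j=q^{-j},\qquad\Lambda=q^{L+3},\qquad r_j=(\ell_{j-1}/\Lambda)^{1/2},\qquad\sigma=\sigma_0/q,$$

where $\sigma_0\in(0,1)$ is a small constant chosen in Lemma 5. Note that $r_j\le\ell_j$ for $1\le j\le L$.

We first build a function of a clock $t$ and of $2L$ pairs of further variables. Advancing the clock lowers the function only while, at each of $L$ time scales, the relevant pairs sit in small hidden wells. Being in one well creates a slope toward certain others. We then realize this function through a copula and show that few wells can be skipped.

### 4.1 A Chain of Hidden Wells

Fix smooth functions $\chi,\bar\chi:\mathbb R\to[0,1]$ and $\varrho:\mathbb R\to\mathbb R_+$ as follows.

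- $\chi$ is even and nonincreasing on $\mathbb R_+$. It equals $1$ on $[-0.4,0.4]$, vanishes outside $(-0.6,0.6)$, and satisfies $\sum_{i\in\mathbb Z}\chi(s-i)=1$.
- $\bar\chi$ equals $1$ on $[-0.6,0.6]$ and has compact support in $(-0.7,0.7)$.
- $\varrho$ is $1$-periodic with mean $1$, and vanishes at distance at least $0.1$ from $\mathbb Z$.

**Nodes and wells.** The variables are $u=(u_0,\dots,u_{4L})$, with $t:=u_0$. A *node* is a pair $\nu=(j,i)$, with *level* $1\le j\le L$ and $0\le i\le q^j$. Put

$$t_\nu=i\ell_j,\qquad\chi_\nu(t)=\chi(t/\ell_j-i),\qquad\bar\chi_\nu(t)=\bar\chi(t/\ell_j-i).$$

The node is *live* at $t$ if $|t-t_\nu|<0.7\ell_j$. It uses the coordinates $A_\nu=\{4j-3,4j-2\}$ if $i$ is even, and $A_\nu=\{4j-1,4j\}$ if $i$ is odd. Thus coordinate $a\ge1$ has level $j(a)=\lceil a/4\rceil$, and at any time it is used by at most one live node.

Each node has two *secrets* $\alpha_\nu,\beta_\nu\in[0,1]$. Define

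$$\Gamma_j(t)=\sum_{k\le j}\ell_k\sum_{\nu\text{ of level }k}\alpha_\nu\chi_\nu(t)\ \in[0,2\ell_1].$$

For $\nu$ of level $j$ with $A_\nu=\{a,a+1\}$, its *center* and its *well* are

$$\bar u_{\nu,a}=\Gamma_j(t_\nu)+at_\nu,\qquad\bar u_{\nu,a+1}=\Gamma_j(t_\nu)+(a+1)t_\nu+\ell_j\beta_\nu,$$

$$W_\nu(u)=\prod_{a'\in A_\nu}\chi\big((u_{a'}-\bar u_{\nu,a'})/r_j\big).$$

The functions $\Gamma_j$ are $O(1)$-Lipschitz, and $|\Gamma_L-\Gamma_j|\le\ell_j$. Hence there is a constant $B\ge2$ such that

$$|\bar u_{\nu,a}-\Gamma_L(t)-at|\le B\ell_j\qquad\text{for }a\in A_\nu,\ |t-t_\nu|\le\ell_j. \tag{4}$$

**Depths.** Let $h_0=0$, $h_L(t)=2t$, and $h_j(t)=2\int_0^t\varrho(s/\ell_j)\,ds$ for $0<j<L$. Set

$$b_j=h_j-h_{j-1}+4\ell_{j-1}.$$

Since $|h_j(t)-2t|\le2\ell_j$ for $j\ge1$, on $[-0.1,1.1]$ we have $0\le b_j\le8\ell_{j-1}$. Moreover, $b_j'=O(1)$ and $b_j''=O(1/\ell_j)$.

**Arcs.** An arc $e$ goes from a node $\nu=(j,i)$ to a node $\nu'=(j',i')$ and carries a *gate* $\omega_e(t)$. There are three kinds.

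- *Lateral arcs* have $j'=j$ and $i'\in\{i-1,i\}$. When $j=L$, we also allow $i'=i+1$. The gate is $\bar\chi_\nu\bar\chi_{\nu'}$.
- *Upward arcs* have $j'=j-1$ and gate $\bar\chi_\nu\bar\chi_{\nu'}$.
- *Downward arcs* have $j'=j+1$ and gate $\chi(4(t/\ell_j-i))\,\bar\chi_{\nu'}(t)$.

We include all such arcs whose gate is not identically zero, and set $\rho_e=\max\{\ell_j,\ell_{j'}\}$. We also add a *root arc* to $(1,0)$ from a dummy source with $W\equiv1$. It has gate $\bar\chi_{(1,0)}$ and $\rho_e=\ell_1$.

To each arc we attach the function

$$E_e(u)=\sum_{a\in A_{\nu'}}\int_{|u_a-\bar u_{\nu',a}|}^\infty\Big(1-\chi\Big(\frac{2s}{r_{j'}}\Big)\Big)\,\chi\Big(\frac{s}{20B\rho_e}\Big)\,ds .$$

It is smooth, nonnegative and $O(\rho_e)$. For $a\in A_{\nu'}$ we have $|\partial_aE_e|\le1$, and

$$|\partial_aE_e|=1\qquad\text{if }\ 0.3\,r_{j'}\le|u_a-\bar u_{\nu',a}|\le8B\rho_e. \tag{5}$$

Finally, define $\Phi:=t-\Psi$, where

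$$\Psi(u)=\sum_{\nu=(j,i)}\chi_\nu(t)\,b_j(t)\,W_\nu(u)+\sigma\sum_{e=(\nu,\nu')}\omega_e(t)\,W_\nu(u)\,E_e(u). \tag{6}$$

In each term of (6), we call $\nu$ the *source*. At any time, only $O(1)$ terms have a nonzero value or derivative. We regard $\Phi$ as a function of $(u,y)$ on the polytope

$$Y=\big\{(u,y):\ 0\le t\le1,\ \ 0\le y\le2\ell_1,\ \ |u_a-y-at|\le B\ell_{j(a)}\ \ (1\le a\le4L)\big\},$$

which does not depend on the secrets.

**Lemma 5** *Let $\sigma_0$ be small and $q$ large. If $(u,y)\in Y$ satisfies*

$$\operatorname{dist}\big(0,\nabla\Phi+N_Y(u,y)\big)\le\frac{\sigma^2}{4L+1}, \tag{7}$$

*then $t=1$ and $W_{(L,q^L)}(u)=1$.*

*Proof* By (7), $\langle\nabla\Phi,v\rangle\ge-\sigma^2\|v\|/(4L+1)$ for every feasible direction $v$.

*Step 1: occupied wells propagate along arcs.* Put $y^*=\Gamma_L(t)$. For $a\ge1$, put $u_a^*=\bar u_{\nu,a}$ if a live node $\nu$ uses $a$, and $u_a^*=y^*+at$ otherwise. With $u_0^*=t$, estimate (4) gives $(u^*,y^*)\in Y$.

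Consider the direction with $v_0=0$, $v_a=\operatorname{sign}(u_a^*-u_a)$ and $v_y=\operatorname{sign}(y^*-y)$. It is feasible. Indeed, if the upper bound on $u_a-y$ is active, then $u_a^*-u_a\le y^*-y$, so $v_a\le v_y$. The other constraints are handled in the same way.

In every term of (6) whose time factor is nonzero, all factors are nonnegative and nonincreasing in each $|u_a-u_a^*|$. So the contributions to $\partial_a\Phi$ do not cancel, and

$$\sum_{a\ge1}|\partial_a\Phi|=-\langle\nabla\Phi,v\rangle\le\sigma^2. \tag{8}$$

We claim that, for every arc $e=(\nu,\nu')$,

$$\omega_e(t)=1\ \text{ and }\ W_\nu(u)>\sigma\quad\Longrightarrow\quad W_{\nu'}(u)=1. \tag{9}$$

Since $W_\nu(u)>0$, estimate (4) and the constraints of $Y$ give $|y-y^*|\le(2B+1)\ell_j$. For the root arc we use $|y-y^*|\le2\ell_1$ instead. In both cases, $|u_a-\bar u_{\nu',a}|\le8B\rho_e$ for $a\in A_{\nu'}$. By (8) and the absence of cancellation, $\sigma W_\nu|\partial_aE_e|\le\sigma^2$, so $|\partial_aE_e|<1$. Now (5) yields $|u_a-\bar u_{\nu',a}|<0.3r_{j'}$, which proves (9).

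*Step 2: the derivative in time.* Call a node *current* if $|t-t_\nu|\le0.6\ell_j$. Each level has one or two current nodes. Lateral and upward arcs between current nodes have gate $1$. Call a current node *occupied* if $W_\nu(u)>\sigma$. Applying (9) to the arc $(\nu,\nu)$ shows that occupied nodes have $W_\nu(u)=1$.

Both $(\chi_\nu b_j)'$ and $\omega_e'E_e$ are $O(q)$. Hence

$$\partial_t\Phi=1-\Sigma+O(\sigma_0),\qquad\Sigma:=\sum_{\nu=(j,i)\text{ occupied}}(\chi_\nu b_j)'(t).$$

Choose $\sigma_0$ so that the error is at most $1/4$ in absolute value.

Let $k\in\{0,\dots,L\}$ be maximal such that all current nodes of levels at most $k$ are occupied. These levels contribute $h_k'(t)$ to $\Sigma$. If $k=L$, then $\Sigma=2$.

Suppose that $k<L$. By the upward arcs, no node of level $k+2$ or more is occupied. Moreover $h_k'(t)=0$. This is clear for $k=0$. For $k\ge1$, if $h'_k(t)\neq0$, then $t$ is within $0.1\ell_k$ of some $t_\nu$ of level $k$. The downward arcs would then make all current nodes of level $k+1$ occupied, contrary to the choice of $k$.

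It remains to consider a possible occupied node $\nu$ of level $j=k+1$. This level then has a second current node, which is not occupied. The lateral arcs force $\nu$ to be the earlier of the two, and they force $j<L$. Thus $(t-t_\nu)/\ell_j\in[0.4,0.6]$ and $h_j'(t)=0$. Consequently $b_j'(t)=0$ and $(\chi_\nu b_j)'=\chi_\nu'b_j\le0$. We conclude that $\Sigma\le0$.

In summary, $\partial_t\Phi\le-3/4$ if $k=L$, and $\partial_t\Phi\ge3/4$ if $k<L$.

*Step 3: moving the clock.* Let $v'_0=1$, $v'_a=a$ for $a\ge1$, and $v'_y=0$. By (8), $\langle\nabla\Phi,v'\rangle=\partial_t\Phi+O(\sigma^2)$. The direction $v'$ is feasible if $t<1$, and $-v'$ is feasible if $t>0$.

For $t>0$, condition (7) therefore excludes $k<L$. For $t=0$, the root arc and the downward arcs give $k=L$ directly. So $k=L$ in all cases, and (7) then excludes $t<1$. At $t=1$, the node $(L,q^L)$ is current and hence occupied. □

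### 4.2 The Copula and the Verification of the Assumptions

Let $\mathcal S$ be the family of sets $S\subset\{0,\dots,4L\}$ with $0\in S$ and $2\le|S|\le4$. Put $\rho_S=\max_{a\in S\setminus\{0\}}\ell_{j(a)}$ and $I=[-6L,6L]$. Split each $E_e$ into its two summands, and group the terms of (6) by the variables they involve. This gives $\Psi=\sum_{S\in\mathcal S}\psi_S(u_S)$, where some $\psi_S$ may be zero.

**Lemma 6** *For large $q$, each $\psi_S$ is smooth and has compact support in the interior of $I^S$. On its support, $|u_a-at-\Gamma_L(t)|\le13B\rho_S$ for all $a\in S\setminus\{0\}$. Moreover,*

$$\psi_S=O(1),\qquad\nabla^2\psi_S=O(\Lambda),\qquad\partial_S\psi_S=O\big(\Lambda\rho_S^{\,2-|S|}\big).$$

*The same holds if any terms are deleted from (6).*

*Proof* It suffices to treat one term. On its support, $t\in[-0.1,1.1]$, and each other variable is within $12B\rho_S$ of the corresponding center. The support statements follow from (4).

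If $j$ is the largest level involved, the term has size $O(\ell_{j-1})$, and each differentiation costs at most a factor $O(1/r_j)$. Its Hessian is therefore $O(\ell_{j-1}/r_j^2)=O(\Lambda)$.

For the mixed derivative, let $j$ instead be the level of the source. There are four cases.

- A term $\chi_\nu b_jW_\nu$ has $|S|=3$ and $\rho_S=\ell_j$. Its mixed derivative is $O(q/r_j^2)=O(\Lambda/\ell_j)$.
- An arc $(\nu,\nu)$ has the same $S$, and mixed derivative $O(1/r_j^2)$.
- The root arc has $|S|=2$, and mixed derivative $O(\sigma/\ell_1)=O(1)$.
- Any other arc has $|S|=4$ and $\rho_S=\rho_e\le\ell_{j-1}$. Since $\sigma\omega_e'=O(1/\rho_e)$ and $|\partial_aE_e|\le1$, its mixed derivative is $O(1/(\rho_er_j^2))=O(\Lambda/\rho_e^2)$. □

**Proposition 7** *There are a polytope $X=Y\times[-1,1]$, a linear function $f$, an affine mapping $G$, a box $Z$ and a level $p$, all independent of the secrets, with the following property. For every choice of secrets there is a copula $C$ such that:*

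*i) Assumption 1 holds with a constant $K=O(1)$;*

*ii) on $[0,1]^m$ we have $C(z)=C_0(z)+\sum_S\pi_S(z)\psi_S(u(z))$, where $C_0$, $\pi_S$ and the affine map $u(\cdot)$ do not depend on the secrets, and $u(G(u,y,w))=u$;*

*iii) if $\varepsilon\le\varepsilon_0q^{-(L+5)}$, for a suitable constant $\varepsilon_0>0$, then every $\varepsilon$-critical point $(u,y,w)$ of (P) satisfies (7).*

*Proof* *Step 1: dominating measures.* Identify $I$ with a circle of length $|I|$. For $S\in\mathcal S$, take independent variables $V,V'$ uniform on $I$, and $\xi_a$ uniform on $[-14B\rho_S,14B\rho_S]$. Define a random vector $\zeta\in I^S$ by

$$\zeta_0=V,\qquad\zeta_a=V'+aV+\xi_a\pmod{|I|}\qquad(a\in S\setminus\{0\}).$$

Its marginals are uniform. To bound its density at a point of the support of $\psi_S$, integrate only over $|V'-\Gamma_L(t)|\le B\rho_S$. By Lemma 6, the density is at least

$$|I|^{-2}\,2B\rho_S\,(28B\rho_S)^{1-|S|}=\Omega\big(\rho_S^{\,2-|S|}\big). \tag{10}$$

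For $s\in\{\pm1\}^S$, let $F_{S,s}$ be the distribution function of $(s_a\zeta_a)_{a\in S}$. We claim that its gradient is $O(1)$-Lipschitz on $I^S$. We have

$$\partial_aF_{S,s}(v)=|I|^{-1}\,\mathbb P\big(s_{a'}\zeta_{a'}\le v_{a'}\text{ for }a'\ne a\ \big|\ s_a\zeta_a=v_a\big).$$

Condition also on the noises $\xi$. One uniform variable $V''$ remains: it is $V'$ if $a=0$, and $V$ otherwise. Each other coordinate has the form $kV''+k'v_a+\text{const}$ modulo $|I|$, with integers $k\ne0$ and $|k'|\le4L$. It is therefore conditionally uniform, and it moves at bounded speed with $v_a$. Replacing $v$ by $v'$ changes each of the events $\{s_{a'}\zeta_{a'}\le v_{a'}\}$ on a set of probability $O(\|v-v'\|)$. This proves the claim.

Let $\gamma=\gamma_0/\Lambda$, with $\gamma_0>0$ a small constant. By (10) and Lemma 6, adding $\gamma\partial_S\psi_S$ to the density of $\zeta$ leaves it nonnegative. The added function integrates to zero in each variable. Writing $+$ for the all-positive sign pattern, $F_{S,+}+\gamma\psi_S$ is thus a distribution function with uniform marginals. Its gradient is also $O(1)$-Lipschitz.

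*Step 2: assembling a copula.* Label $8L+2$ of the $m$ coordinates by $(a,\pm1)$, for $0\le a\le4L$, and one more by $*$. Any remaining coordinates are called spare.

For each pair $(S,s)$, create a *component* that uses the coordinates $(a,s_a)$, $a\in S$. Its distribution function is $F_{S,s}$, except that we use $F_{S,+}+\gamma\psi_S$ when $s=+$. Then add components that use a single coordinate, with the uniform law on $I$, until each of the $m$ coordinates is used by the same number $J_0=O(1)$ of components. Let $J=O(1)$ be the total number of components and put $\vartheta=J_0/J\in(0,1)$. Let $\iota$ be the increasing affine map that sends $I$ onto $[1-\vartheta,1]$.

Generate a random vector as follows. Choose a component uniformly. Draw the coordinates it uses from its law, and apply $\iota$ to them. Draw the other coordinates independently and uniformly from $[0,1-\vartheta]$.

Each coordinate is used with probability $\vartheta$, so it is uniform on $[0,1]$. The distribution function $C$ is therefore a copula. It has the form in ii), with $u_a(z)=\iota^{-1}(z_{(a,+1)})$. On $Z=[1-\vartheta,1]^m$, it is the average of the rescaled distribution functions of the components. Hence its gradient is $O(1)$-Lipschitz there.

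*Step 3: the linear program.* Define $G$ by $G_{(a,\pm1)}=\iota(\pm u_a)$ and $G_*=\iota(w)$, with spare coordinates equal to $\iota(0)$. Then $G(X)$ lies in the interior of $Z$. The orthants at a point partition the space up to a null set, so

$$\sum_{s\in\{\pm1\}^S}F_{S,s}\big((s_au_a)_{a\in S}\big)=1 .$$

The coordinates $(a,+1)$ and $(a,-1)$ have equally many single-coordinate components, and their contributions also sum to a constant. With $\vartheta'=\vartheta/|I|$, we obtain

$$C(G(u,y,w))=p+\frac\gamma J\Psi(u)+\vartheta'w$$

for a constant $p\in(0,1)$, which we take as the reliability level. Set $f=\vartheta'w+\gamma t/J$. For large $q$, we have $c\ge\vartheta'/2$ at $w=-1$ and $c\le-\vartheta'/2$ at $w=1$. In particular, (P) is feasible, and i) holds.

Let $(u,y,w)$ be $\varepsilon$-critical with multiplier $\lambda$. The $w$-component of $\lambda\nabla f+(1-\lambda)\nabla c$ is $(2\lambda-1)\vartheta'$.

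If $w=-1$, then $\lambda=O(\varepsilon)$. The $w$-component is then close to $-\vartheta'$, and the normal cone $\mathbb R_-$ cannot offset it. If $w=1$, then $1-\lambda=O(\varepsilon)$, which is excluded in the same way. Hence $|w|<1$ and $\lambda=1/2+O(\varepsilon)$.

The $(u,y)$-component equals

$$\frac\gamma J\big((1-\lambda)\nabla\Phi+(2\lambda-1)\nabla t\big).$$

Thus $\operatorname{dist}(0,\nabla\Phi+N_Y)=O(\Lambda\varepsilon)=O(\varepsilon_0q^{-2})$. This gives iii) for small $\varepsilon_0$. □

### 4.3 Counting the Oracle Calls

From now on, the secrets are independent and uniform on $[0,1]$. A call at $z$ *hits* the node $\nu=(j,i)$ if, for $u=u(z)$, the node is live at $u_0$ and $|u_a-\bar u_{\nu,a}|<r_j$ for both $a\in A_\nu$. If the call does not hit $\nu$, all terms with source $\nu$ vanish near $u(z)$.

Define the *start* and the *reach* of $\nu$ by

$$t_\nu^-=(i-0.7)\ell_j,\qquad t_\nu^+=\begin{cases}(i+0.2)\ell_j,&j<L,\\(i+0.3)\ell_L,&j=L.\end{cases}$$

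For $T\ge0$, let $\mathcal F_T$ be the $\sigma$-field generated by the secrets of the nodes with start at most $T$. Let $C^T$ be the copula obtained by deleting from (6) all terms whose source has reach greater than $T$. The root term is kept.

**Lemma 8** *Let $T\ge0$ and $0<D\le1$.*

*i) The copula $C^T$ is $\mathcal F_T$-measurable.*

*ii) If $t_\nu^->T+D$, an $\mathcal F_T$-measurable call hits $\nu$ with conditional probability at most $10q^2/(\Lambda D)$, given $\mathcal F_T$.*

*Proof* Since $10$ divides $q$, the start of any node of level less than $j$ is a multiple of $\ell_j$.

For i), the center of $\nu=(j,i)$ depends on its own secrets and on those of the nodes $\nu''$ of smaller level with $\chi_{\nu''}(t_\nu)>0$. For these nodes $t_{\nu''}^-<t_\nu$, and hence $t_{\nu''}^-\le t_\nu-\ell_j<t_\nu^-$. So the center of $\nu$ is $\mathcal F_T$-measurable whenever $t_\nu^-\le T$. This covers the target of the root arc.

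It remains to check that every other arc $(\nu,\nu')$ has $t_{\nu'}^-\le t_\nu^+$. For lateral and downward arcs, this follows from the definitions. For an upward arc, the gate is nonzero somewhere, so $t_{\nu'}^-<(i+0.7)\ell_j$. Being a multiple of $\ell_j$, this start is at most $i\ell_j$.

For ii), let $k$ be the smallest level in $\{1,\dots,j\}$ with $1.2\ell_k\le D$, or $k=j$ if there is none. In either case $\ell_k\ge D/(1.2q)$. Let $\nu''$ be a node of level $k$ whose time is nearest to $t_\nu$. Then $\chi_{\nu''}(t_\nu)\ge1/2$. Either $\nu''=\nu$, or $t_{\nu''}^-\ge t_\nu-1.2\ell_k>T$. Thus $\alpha_{\nu''}$ and $\beta_\nu$ are independent of $\mathcal F_T$.

Condition on all other secrets. The first coordinate of the center of $\nu$ is uniform on an interval of length at least $\ell_k/2$. Given the first, the second is uniform on an interval of length $\ell_j$. The probability of a hit is therefore at most

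$$\frac{4r_j}{\ell_k}\cdot\frac{2r_j}{\ell_j}=\frac{8q}{\Lambda\ell_k}\le\frac{10q^2}{\Lambda D}.\qquad\square$$

**Proposition 9** *A randomized method making at most $N\le10^{1-L}q^L/4$ calls hits the node $(L,q^L)$ with probability $O(q^{-1/2}\log q)$.*

*Proof* By conditioning on its random seed, we may assume that the method is deterministic. Let $T_n$ be the maximum of $0$ and the reaches of the nodes hit by the first $n$ calls.

*Step 1: measuring progress.* Let $\mathcal C$ be the set of $t\in[0,1]$ for which the fractional part of $t/\ell_j$ lies in $(0.2,0.3)$ for all $1\le j<L$. Its Lebesgue measure is $|\mathcal C|=10^{1-L}$. We track the quantity $|\mathcal C\cap[0,T_n]|$.

The interval $[t_\nu^-,t_\nu^+]$ misses $\mathcal C$ if $\nu$ has level less than $L$, and it has length $\ell_L$ otherwise. Suppose call $n$ raises $T_{n-1}$ to $T_n=t_\nu^+$, and put $g=t_\nu^--T_{n-1}$. The tracked quantity then grows by at most $[g]_++\ell_L$.

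Let $D\in(\ell_L/4,1]$ be a power of $2$, and let $T\in[0,1]$ be a multiple of $D$. Define $\mathcal B_{D,T}$ as the event that the first call hitting a node of reach greater than $T$ exists and hits a node with start in $(T+D,T+4D)$.

If $g>\ell_L$, choose $D$ with $2D\le g<4D$, and let $T$ be the least multiple of $D$ with $T\ge T_{n-1}$. Then $\mathcal B_{D,T}$ occurs. Different calls yield different values of $T$, because $T_{n-1}\le T<T_n$. It follows that

$$|\mathcal C\cap[0,T_N]|\le2N\ell_L+4\sum_{D,T}D\,\mathbf 1_{\mathcal B_{D,T}}. \tag{11}$$

*Step 2: long jumps are rare.* Fix $(D,T)$. A *test* is a pair formed by a call and a node that is live at the time $u_0$ of that call and has start in $(T+D,T+4D)$. Order the tests by call, breaking ties by a fixed order on the nodes. Let $N_{D,T}$ be the number of tests in the run on $C$.

Run the method also on $C^T$. By Proposition 7 ii), the two runs make the same calls up to and including the first one that hits a node of reach greater than $T$. By Lemma 8 i), the entire run on $C^T$ is $\mathcal F_T$-measurable.

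Put $n_D=q^{L+1/2}D$. If $\mathcal B_{D,T}$ occurs and $N_{D,T}\le n_D$, then one of the first $\lfloor n_D\rfloor$ tests of the run on $C^T$ is a hit. Lemma 8 ii) and Markov's inequality give

$$\mathbb P(\mathcal B_{D,T})\le n_D\frac{10q^2}{\Lambda D}+\frac{\mathbb E N_{D,T}}{n_D}=10q^{-1/2}+\frac{\mathbb E N_{D,T}}{q^{L+1/2}D}.$$

For fixed $D$, there are at most $2/D$ values of $T$. At most $2L$ nodes are live at each call, and each start lies in at most three of the intervals $(T+D,T+4D)$. Thus $\sum_TN_{D,T}\le6LN$, and

$$\sum_TD\,\mathbb P(\mathcal B_{D,T})\le20q^{-1/2}+6LNq^{-L-1/2}=O(q^{-1/2}).$$

There are $O(\log q)$ values of $D$, so the sum in (11) has expectation $O(q^{-1/2}\log q)$.

If $(L,q^L)$ is hit, the left side of (11) equals $|\mathcal C|$, whereas $2N\ell_L\le|\mathcal C|/2$. Markov's inequality completes the proof. □

We can now prove the main result.

**Theorem 10** (Lower bound) *Let $L\ge1$ and $m\ge8L+3$. There is a constant $K_m$ such that the following holds for $K\ge K_m$ and all sufficiently small $\varepsilon$. Suppose a randomized method returns an $\varepsilon$-critical point with probability at least $2/3$ on every instance satisfying Assumption 1. Then its worst-case number of calls is*

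$$\Omega\big(\varepsilon^{-L/(L+5)}\big).$$

*This remains true if the instances are restricted to a linear $f$, an affine $G$, and a polytope $X\subset\mathbb R^{4L+3}$ with $8L+6$ facets. In particular, for $m>40$, the method needs $\Omega(\varepsilon^{-1+40/m})$ calls.*

*Proof* Let $q$ be the largest multiple of $10$ with $\varepsilon\le\varepsilon_0q^{-(L+5)}$. Run the method on the random instance of Proposition 7, and append one call at $G(x)$, where $x$ is its output. If $x$ is $\varepsilon$-critical, Proposition 7 iii) and Lemma 5 show that this call hits $(L,q^L)$.

By Proposition 9, with at most $10^{1-L}q^L/4$ calls in total, the success probability averaged over the secrets tends to zero. For small $\varepsilon$, it is therefore below $2/3$ for some choice of secrets. The bound follows because $q^L=\Omega(\varepsilon^{-L/(L+5)})$.

For the last assertion, take $L=\lfloor(m-3)/8\rfloor$. Then $5/(L+5)\le40/(m+30)\le40/m$. □

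## 5 Conclusion

Under Assumption 1, for fixed $m>40$ and $K\ge K_m$, the optimal randomized exponent for computing an $\varepsilon$-critical point of (P) lies between $1-40/m$ and $1-1/(100m)$. Exploiting the copula structure thus gives a quadratic saving over the usual proximal estimate. As $m$ grows, no method can improve on the exponent $1$ by more than $O(1/m)$, however powerful its master problems are. In the same regime, criticality takes nearly as many calls as suffice for an approximate global solution (Theorem 4 i)).

These results count exact oracle calls only. The upper bounds rely on global subproblem solutions, and their constants grow rapidly with $m$. The hard copulas are specially constructed, so the lower bound says nothing about the Gaussian and Student families used in the experiments of [1]. The exact randomized exponent for a given $m$ remains open, as does the question of whether deterministic methods can achieve an exponent below $1$ for every fixed $m$.
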